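# Global Convergence of Wide, Smooth Tied Networks: An Identity Path That Survives Training

Claude

*Autonomous unpublished manuscript*

## Abstract

A plain network whose blocks start with transposed weights, as in Hu's SeqNet, trains about as well as a residual network in experiments, but its theory stops at initialization. We prove a guarantee for the whole of training, in a regime where the hidden features move arbitrarily far.

The network has $L$ tied blocks of hidden width $D$, a smooth activation such as GELU, fan-in scaling and no normalization layers. The data are any $n$ distinct inputs in dimension $d>2n$, with arbitrary targets. Suppose $L$ and $D/L$ exceed a constant. Then, with high probability, perturbed gradient descent with weight decay toward the initialization reaches any fixed training error in $O(\log^4D)$ steps, and the gradients between blocks never explode or vanish. For the square loss with distinct targets, switching off the decay then gives linear convergence to zero loss. The constants depend on the data and the accuracy and are not explicit, but they do not depend on $L$ or $D$.

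The main step concerns infinitely deep residual networks with smooth, rotation-invariant kernel vector fields. Under weight decay $\lambda$ and for $d>2n$, every second-order stationary point of bounded objective has error $O(\lambda^{1/4})$. The initial loss need not be small.

## 1. Introduction

Very deep networks are almost always built with skip connections. Hu traces the failure of plain networks to their activations: each one amplifies backward signals more than forward signals. The proposed remedy, SeqNet, initializes the second layer of every block as the transpose of the first. A 50-layer SeqNet comes within 0.3% of ResNet50 on ImageNet.

The analysis behind this design concerns the initial network only, and Hu names this as its main limitation. It leaves open whether a plain network with healthy initial gradients can be trained, and whether its gradients stay healthy.

Standard convergence proofs scale a network so that it stays near its linearization and its features hardly move (Chizat et al., 2019). Without such a scaling, the question is difficult even for residual networks. Training can push two differently labelled samples together. The last layers then cannot tell them apart, while the first layers receive almost no gradient. Section 2 gives an example in which gradient descent stalls.

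We show that **with enough channels and a small weight decay, a badly fitting stationary point is a saddle, because an identity path through the whole network is still open**. At a stationary point, the $n$ forward signals and $n$ backward signals span at most $2n$ directions. In the deep limit, the tied blocks carry any other direction unchanged. The first blocks can mark a badly fitted sample in such a direction, and the later blocks can read the mark and correct that sample alone.

We make three contributions.

1. We prove that infinitely deep kernel residual networks have no bad local minima when $d>2n$ and the decay is small (Theorem 3.3).
2. We show that a tied plain network of width linear in its depth follows such a residual network, with three derivatives, on the whole region visited by training (Proposition 4.1).
3. We deduce global convergence of the plain network, with bounded gradients at every step (Theorem 4.2 and Corollary 4.3).

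## 2. Evidence That Initialization Is Not Enough

### 2.1. The tied network

**Assumption 2.1.** The activation $\sigma$ is $C^\infty$ and not affine. Each of its derivatives of order at least one is bounded, and $\sigma(t)-\sigma(-t)=t$.

GELU, SiLU and softplus qualify. The network is

$$x^{(k+1)}=M_k\,\sigma(W_kx^{(k)}+b_k),\qquad k=0,\dots,L-1,$$

with $x^{(k)}\in\mathbb R^d$ and $W_k\in\mathbb R^{D\times d}$. At initialization the entries of all $W_k,b_k$ are independent standard Gaussians, and $M_k=\frac2DW_k^\top$. Afterwards all three are trained freely.

Let $(w,b)$ denote one row of $(W_k,b_k)$. Symmetry under $(w,b)\mapsto(-w,-b)$ gives

$$\mathbb E\,[2w\,\sigma(w\cdot x+b)]=\mathbb E\,[w\,(w\cdot x+b)]=x.\tag{1}$$

**Assumption 2.2.** The inputs $x_1,\dots,x_n\in\mathbb R^d$ are distinct, and $d>2n$. The losses $\ell_i:\mathbb R^d\to[0,\infty)$ are $C^\infty$, with $\nabla^2\ell_i\preceq\Lambda\,\mathrm{Id}$.

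Inputs of lower dimension may be padded with zeros. Define

$$\mathcal L=\sum_i\ell_i(x_i^{(L)}),\qquad \mathrm{err}=\max_i|\nabla\ell_i(x_i^{(L)})|.$$

For the square loss, err is the largest residual. For cross-entropy behind a fixed readout of full row rank, it is comparable to the largest error in the predicted probabilities.

Let $\theta$ be $\sqrt{LD}$ times the displacement of all weights from their initial values. We minimize

$$F(\theta)=\mathcal L(\theta)+\tfrac\lambda2\|\theta\|^2 .$$

A step size $\eta$ on $\theta$ means one common learning rate $\eta/(LD)$ on the weights. The factor $1/L$ agrees with the rule used in Hu's experiments.

### 2.2. The residual flow

Let $\mathcal H$ be the $L^2$ space of the Gaussian vector $(w,b)$, and let $\varphi(x)=\sigma(w\cdot x+b)\in\mathcal H$. For $A\in\mathcal H^d$, write $A\varphi\in\mathbb R^d$ for the vector of inner products. A control $A\in\mathcal A=L^2([0,1];\mathcal H^d)$ defines the flow

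$$\dot x(s)=v_s(x(s)),\qquad v_s(x)=A(s)\varphi(x).\tag{2}$$

Define $\mathcal L_\infty(A)$ and $\mathrm{err}(A)$ using the outputs $x_i(1)$, and let $F_\infty=\mathcal L_\infty+\frac\lambda2\|A\|^2$. At $A=0$ every Jacobian of the flow is the identity, so signal propagation is perfect.

**Example 2.3.** Take inputs $\pm\xi$, targets $\mp\xi$ and the loss $\frac12|x-y|^2$. Gradient descent from $A=0$ preserves the symmetry under orthogonal maps fixing $\xi$. Both samples therefore stay on the line $\mathbb R\xi$, where a flow cannot exchange them. The loss never falls below $|\xi|^2$, whatever $\lambda\ge0$ is.

So a good initialization does not by itself imply convergence. We will need second-order information.

## 3. Theory of Trained Residual Flows

**Proof strategy.** We first use stationarity and rotation invariance to find an unused direction. We then build a direction of negative curvature from it. Proofs are in Appendix A.

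The results of this section hold for any feature map into a Hilbert space with the following properties.

**Assumption 3.1.**

1. The map $\varphi$ is $C^3$, with bounded derivatives of orders one to three.
2. The kernel $K(x,x')=\langle\varphi(x),\varphi(x')\rangle$ is invariant under the orthogonal group, and its Gram matrices on distinct points are positive definite.
3. There is $c_\varphi>0$ with $\|\nabla\varphi(x)\zeta\|\ge c_\varphi$ for all $x$ and all unit vectors $\zeta$.

The Gaussian kernel satisfies this assumption, and so does the map of Section 2.2. For the latter, positive definiteness follows from universal approximation with a nonpolynomial activation (Leshno et al., 1993). Differentiating (1) and applying Cauchy–Schwarz gives $c_\varphi=1/2$.

Let $\pi_i$ be the backward signal of sample $i$:

$$\dot\pi_i=-\nabla v_s(x_i)^\top\pi_i,\qquad \pi_i(1)=\nabla\ell_i(x_i(1)).$$

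The chain rule gives

$$\nabla\mathcal L_\infty(A)(s)=\sum_i\pi_i(s)\otimes\varphi(x_i(s)).\tag{3}$$

**Proposition 3.2 (identity path).** *Under Assumptions 2.2 and 3.1, let $\lambda>0$ and $\nabla F_\infty(A)=0$.*

*(a) For every $s$, $\|A(s)\|=\|A\|$.*

*(b) Some unit vector $\zeta$ is orthogonal to all $x_i(s)$ and $\pi_i(s)$. Moreover, $\zeta\cdot v_s\equiv0$, and $v_s(y+z\zeta)$ is even in $z$ for every $y\perp\zeta$.*

Thus forward and backward perturbations along $\zeta$ cross the trained network unchanged.

**Theorem 3.3 (no bad local minima).** *Under Assumptions 2.2 and 3.1, let $\lambda>0$, $\nabla F_\infty(A)=0$ and $\nabla^2F_\infty(A)\succeq0$. With $R=\|A\|$,*

$$\mathrm{err}(A)^2\le C\,(1+R)\big(\lambda^2(1+R)^2+\Lambda\lambda\big),$$

*where $C$ depends only on $\varphi$ and the inputs. In particular, if $\lambda\le1$ and $F_\infty(A)\le B$, then*

$$\mathrm{err}(A)\le C'\lambda^{1/4},$$

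*where $C'$ also depends on $B$ and $\Lambda$.*

**Remark 3.4.** First-order stationarity and Grönwall's inequality give only $\mathrm{err}\le C\lambda Re^{CR}$. This is useless, since all we know is $R\le\sqrt{2B/\lambda}$. The second-order condition replaces the exponential by a power of $R$ that is small enough to close the argument.

## 4. Training without Skip Connections

By (1), a tied block is the identity plus a centred fluctuation of size $D^{-1/2}$. The fluctuations of different blocks are independent, so they accumulate to $\sqrt{L/D}$. They remain harmless when the weights change.

**Proposition 4.1.** *Under Assumption 2.1, fix $d$ and $R,a,\gamma>0$. There is $C$ such that, for $D\ge L\ge C$, the following holds with probability at least $1-CL/D$.*

*There is a linear map $I$ of norm at most one from the parameter space to $\mathcal A$. For all inputs $|x|\le a$, all $\|\theta\|\le R$ and all $k\le L$, the state $x^{(k)}$ is within $\gamma$ of the state $x(k/L)$ of the flow with control $I\theta$. The same holds for their derivatives of order at most three in $(x,\theta)$.*

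Below, *perturbed gradient descent* is the algorithm of Jin et al. (2017). It takes ordinary gradient steps and adds a small random vector when the gradient is small.

**Theorem 4.2 (global convergence).** *Under Assumptions 2.1 and 2.2, fix $\varepsilon>0$. There are $\lambda,\eta,C>0$, depending only on $\sigma$, the data and $\varepsilon$, such that for all $D\ge L\ge C$ the following hold with probability at least $1-CL/D$ over the initialization.*

*(a) Let $0<p<1$. Perturbed gradient descent on $F$, started at $\theta=0$, returns a network with $\mathrm{err}\le\varepsilon$ within $C\log^4(D/p)$ steps, with probability at least $1-p$.*

*(b) Suppose $\sigma$ and the $\ell_i$ are real analytic. Ordinary gradient descent on $F$ with step $\eta$ converges to a network with $\mathrm{err}\le\varepsilon$ from almost every starting point with $\|\theta\|\le1$.*

*(c) At every iterate in (a) and (b), all singular values of $\partial x_i^{(k')}/\partial x_i^{(k)}$ lie in $[1/C,C]$, for all $i$ and all $k<k'$.*

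**Corollary 4.3 (zero loss).** *In Theorem 4.2, let $\ell_i(x)=\frac12|x-y_i|^2$ with distinct targets $y_i\in\mathbb R^d$. The constants can be chosen, depending only on $\sigma$ and the data, so that ordinary gradient descent on $\mathcal L$, started from the output of (a), satisfies*

$$\mathcal L(\theta_t)\le(1-1/C)^t\,\mathcal L(\theta_0).$$

*Conclusion (c) continues to hold.*

**Remark 4.4.** The targets may be arbitrarily far from the inputs, and no scale of the network is adapted to them. The hidden features must therefore travel the whole distance.

**Remark 4.5.** The proofs apply unchanged to the residual blocks $x+M_k\sigma(W_kx+b_k)$ initialized with $M_k=0$, with the same map $I$. For large $L$ and $D/L$, the plain and residual networks thus have nearly equal losses, gradients and Hessians throughout the training region.

## 5. Related Work and Discussion

**Theories for very deep residual networks.** The closest work is by Barboni et al. (2022), who study the flow (2). They prove a local Polyak–Łojasiewicz inequality and obtain convergence when the initial loss is small enough. They enforce this condition by lifting the data through a suitably scaled embedding.

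Barboni et al. (2024) and Marion et al. (2024) also use local inequalities near the initialization. The mean-field results of Lu et al. (2020) and Ding et al. (2022) place assumptions on the limit of training. MacDonald et al. (2023) prove global convergence for weight-normalized residual networks of fixed depth, with no more samples than input dimensions. We know of no earlier bound on the error at all local minima of (2) for arbitrary targets.

Chizat (2025) and Chaintron et al. (2026) derive limits for the training of residual networks. In Chizat's terminology, (2) is a lazy ODE: each block is linear in its parameters, although the network is not.

**Other attempts to train deep plain networks.** Arora et al. (2015) observed that the transpose approximately inverts a random ReLU layer. Hu turned tying into an initialization. Yu and Tomasi (2019) make plain and residual networks equivalent by a change of parameters. Here the identity exists only as an average over random nonlinear neurons.

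**Sources of the ideas.**

- Constant speed and the closed equations at stationary points are classical in landmark matching (Joshi and Miller, 2000). Owhadi (2023) develops them for residual networks.
- Escaping through an unused dimension goes back to Burer and Monteiro (2005). Shamir (2018) uses negative curvature to compare residual networks with linear predictors.
- The crossing obstruction in Example 2.3, and the use of extra channels to remove it, appear in Dupont et al. (2019).
- The last-layers estimate behind Corollary 4.3 is of the kind used for elliptic control systems by Gassiat and Suciu (2024).

The new difficulty is that a mark in the unused direction disturbs the trained vector field at every depth. We overcome this by also correcting the marked sample at every depth, along its own backward signal.

**Limitations.** Our results concern training error. The constants come from Grönwall and compactness arguments and may be enormous. We do not cover ReLU, batch normalization, or weight decay toward zero.

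Hu gives both layers of a block the same scale, while we put the whole factor $2/D$ in the second. For ReLU without biases the two choices compute the same function, but they train differently. In our scaling the first layers move negligibly. With equal scales they could shrink the unused direction, and we do not know whether bad minima then appear.

## 6. Conclusion

For wide tied networks with a smooth activation, the identity path created at initialization stays open at the stationary points reached by training. When $d>2n$ and the decay is small, it turns every badly fitting stationary point in the training region into a saddle. Such a network can therefore be trained at arbitrarily large depth, far from its linearization, without skip connections.

## References

P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.

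S. Arora, Y. Liang and T. Ma. Why are deep nets reversible: A simple theory, with implications for training. arXiv:1511.05653, 2015.

R. Barboni, G. Peyré and F.-X. Vialard. On global convergence of ResNets: From finite to infinite width using linear parameterization. *NeurIPS*, 2022.

R. Barboni, G. Peyré and F.-X. Vialard. Understanding the training of infinitely deep and wide ResNets with conditional optimal transport. Preprint, 2024.

S. Burer and R. Monteiro. Local minima and convergence in low-rank semidefinite programming. *Math. Program.*, 2005.

L.-P. Chaintron, L. Chizat and J. Maass. Infinite ResNets are Gaussian Mean ODEs. arXiv:2610.41514, 2026.

L. Chizat. The hidden width of deep ResNets. Preprint, 2025.

L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

Z. Ding, S. Chen, Q. Li and S. Wright. Overparameterization of deep ResNet: Zero loss and mean-field analysis. *JMLR*, 2022.

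E. Dupont, A. Doucet and Y. W. Teh. Augmented neural ODEs. *NeurIPS*, 2019.

P. Gassiat and F. Suciu. A gradient flow on control space with rough initial condition. Preprint, 2024.

K. Hu. Revisiting exploding gradient: A ghost that never leaves. Manuscript.

C. Jin, R. Ge, P. Netrapalli, S. Kakade and M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

S. Joshi and M. Miller. Landmark matching via large deformation diffeomorphisms. *IEEE Trans. Image Process.*, 2000.

J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.

M. Leshno, V. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.

Y. Lu, C. Ma, Y. Lu, J. Lu and L. Ying. A mean field analysis of deep ResNet and beyond. *ICML*, 2020.

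L. MacDonald, J. Valmadre, H. Saratchandran and S. Lucey. On skip connections and normalisation layers in deep optimisation. *NeurIPS*, 2023.

P. Marion, Y.-H. Wu, M. Sander and G. Biau. Implicit regularization of deep residual networks towards neural ODEs. *ICLR*, 2024.

H. Owhadi. Do ideas have shape? Idea registration as the continuous limit of artificial neural networks. *Physica D*, 2023.

O. Shamir. Are ResNets provably better than linear predictors? *NeurIPS*, 2018.

S. Yu and C. Tomasi. Identity connections in residual nets improve noise stability. arXiv:1905.10944, 2019.

## A. Proofs Omitted from the Main Text

### Proof of Proposition 3.2

Let $g(s)$ be the right side of (3). Stationarity means $A=-g/\lambda$, so we may take $A$ absolutely continuous. The forward and backward equations give

$$\langle A,\dot g\rangle=\sum_i\big[\dot\pi_i\cdot v_s(x_i)+\pi_i\cdot\nabla v_s(x_i)\,\dot x_i\big]=0 .$$

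Hence $\|A(s)\|$ is constant, which is (a).

Stationarity also gives

$$v_s(x)=-\frac1\lambda\sum_jK(x,x_j(s))\,\pi_j(s).\tag{4}$$

The signals therefore solve the closed system

$$\dot x_i=-\frac1\lambda\sum_jK(x_i,x_j)\pi_j,\qquad \dot\pi_i=\frac1\lambda\sum_j(\pi_i\cdot\pi_j)\nabla_1K(x_i,x_j).$$

This system is locally Lipschitz and equivariant under orthogonal maps. Since $d>2n$, some unit vector $\zeta$ is orthogonal to all $x_i(1)$ and $\pi_i(1)$. Reflection in $\zeta^\perp$ fixes these terminal values, so by uniqueness it fixes the whole solution. The remaining claims follow from (4) and the invariance of $K$. ∎

### Proof of Theorem 3.3

Fix a sample $i$ and take $\zeta$ from Proposition 3.2. Constants $C$ depend only on $\varphi$ and the inputs.

*Step 1: two windows.* Let $\mu>0$ be the least eigenvalue of the Gram matrix of the inputs. By Proposition 3.2(a),

$$|\dot x_j|\le CR(1+|x_j|),\qquad|\dot\pi_j|\le CR|\pi_j|.$$

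Set $\tau=c/(1+R)$. If $c\le1/2$ is small enough, depending only on $\varphi$ and the inputs, the Gram matrix of the $x_j(s)$ has least eigenvalue at least $\mu/2$ for $s\le\tau$.

Put $N^2=\int_\tau^1|\pi_i|^2\,ds$. Over an interval of length $\tau$, the norm $|\pi_i|$ changes by a bounded factor. Comparing $[0,\tau]$ with $[\tau,2\tau]$, and then using $[1-\tau,1]$, gives

$$\int_0^1|\pi_i|\,ds\le CN,\qquad|\pi_i(1)|^2\le CN^2/\tau.\tag{5}$$

*Step 2: marking and reading.* For $s\le\tau$, let $m(s)\in\mathcal H$ be the vector of least norm with $\langle m(s),\varphi(x_j(s))\rangle=\mathbf 1_{j=i}$ for all $j$. Then $\|m(s)\|^2\le2/\mu$. For $s>\tau$, let

$$\chi(s)=\frac{\nabla\varphi(x_i(s))\zeta}{\|\nabla\varphi(x_i(s))\zeta\|^2},\qquad\text{so that}\quad\|\chi(s)\|\le1/c_\varphi .$$

For $y\perp\zeta$, the value $K(x_i(s)+z\zeta,y)$ is even in $z$. The function $\langle\chi(s),\varphi(\cdot)\rangle$ therefore vanishes on $\zeta^\perp$. Its derivative along $\zeta$ at $x_i(s)$ equals one.

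With $\beta=c_\varphi^2/\lambda$, define

$$V(s)=\begin{cases}\tau^{-1}\,\zeta\otimes m(s),&s\le\tau,\\ -\beta\,\pi_i(s)\otimes\chi(s),&s>\tau.\end{cases}$$

Then

$$\frac\lambda2\|V\|^2\le\frac{\lambda}{\mu\tau}+\frac{\beta N^2}2.\tag{6}$$

*Step 3: the perturbed samples.* Write the trajectories under $A+hV$ as $y_j+z_j\zeta$ with $y_j\perp\zeta$. They differ from the $x_j$ by $O(h)$. Here and below, $O(\cdot)$ refers to $h\to0$ with everything else fixed.

Since $v_s$ and $\pi_i$ are orthogonal to $\zeta$, only the first part of $V$ moves $z_j$. Thus

$$z_j(s)=h\,\mathbf 1_{j=i}\min(s/\tau,1)+O(h^2).$$

The other component satisfies $\dot y_j=v_s(y_j)+f_j$, where

$$f_j=\big[v_s(y_j+z_j\zeta)-v_s(y_j)\big]-h\beta\,\mathbf 1_{s>\tau}\,\langle\chi,\varphi(y_j+z_j\zeta)\rangle\,\pi_i .$$

By evenness, the bracket has norm at most $CRz_j^2$. For $s>\tau$ the inner product equals $h\mathbf 1_{j=i}+O(h^2)$. Hence $f_j=O(h^3)$ for $j\ne i$, while $f_i=O(h^2)$ and

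$$\int_0^1\pi_i\cdot f_i\,ds\le h^2\Big(CR\int_0^1|\pi_i|\,ds-\beta N^2\Big)+O(h^3).$$

It follows that $y_j-x_j=O(h^2)$. Differentiating $\pi_j\cdot(y_j-x_j)$ in $s$ gives

$$\pi_j(1)\cdot\big(y_j(1)-x_j(1)\big)=\int_0^1\pi_j\cdot f_j\,ds+O(h^4).$$

Now use $\pi_j(1)\perp\zeta$, the bound on $\nabla^2\ell_j$, and (5):

$$\mathcal L_\infty(A+hV)-\mathcal L_\infty(A)\le h^2\big(CRN-\beta N^2+\Lambda/2\big)+O(h^3).\tag{7}$$

*Step 4: conclusion.* The bound (7) holds for both signs of $h$. So $\mathcal L_\infty$ has zero first derivative along $V$, and half its second derivative is at most the coefficient of $h^2$. Adding (6) and using $\nabla^2F_\infty\succeq0$ gives

$$\frac{c_\varphi^2}{2\lambda}N^2\le CRN+\frac\Lambda2+\frac\lambda{\mu\tau}.$$

Therefore $N^2\le C(\lambda^2(1+R)^2+\Lambda\lambda)$, and (5) gives the first claim. The second follows from $R^2\le2B/\lambda$. ∎

### Proof of Proposition 4.1

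By Grönwall's inequality, trajectories of (2) with $|x(0)|\le a$ and $\|A\|\le R+1$ stay in a ball of some radius $a'$. Let $\Omega$ be the ball of radius $a'+3$. Let $\mathcal S$ be the Sobolev space $H^q(\Omega)$ for an integer $q>d/2+5$, so that $\mathcal S$ embeds in $C^5(\Omega)$.

In this proof $W_k,b_k,M_k$ denote initial values, and constants may depend on $\sigma,d,R,a$. Let $\Psi_k$ be the map computed by the first $k$ blocks at initialization, and put $\varphi_k(x)=D^{-1/2}\sigma(W_kx+b_k)$. Define $T:\mathcal H\to\mathcal S$ and $T_k:\mathbb R^D\to\mathcal S$ by

$$Tm=\langle m,\varphi(\cdot)\rangle,\qquad T_km=m\cdot\varphi_k(\cdot).$$

*Step 1: good initializations.* For $\delta\le1$, call the initialization **$\delta$-good** if, for every $k$,

$$\|\Psi_k-\mathrm{id}\|_{\mathcal S}\le\delta,\qquad\|T_kT_k^*-TT^*\|\le\delta^2,\qquad\frac1D\sum_j(1+|w_{kj}|)^{10}\le2\,\mathbb E(1+|w|)^{10},$$

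where the $w_{kj}$ are the rows of $W_k$. We claim that this fails with probability at most $C_\delta L/D$.

The operator $T_kT_k^*$ is an average of $D$ independent rank-one operators with mean $TT^*$ and finite second moment in Hilbert–Schmidt norm. Chebyshev's inequality and a union bound thus handle the second condition, and likewise the third.

For the first condition,

$$\Psi_{k+1}-\Psi_k=\frac1D\sum_j\big[2w_{kj}\,\sigma(w_{kj}\cdot\Psi_k+b_{kj})-\Psi_k\big].$$

Given the earlier blocks, the summands are independent, and they are centred by (1). We use the composition estimate $\|\sigma(f)\|_{\mathcal S}\le C(1+\|f\|_{\mathcal S})^q$. While $\|\Psi_k-\mathrm{id}\|_{\mathcal S}\le1$, it bounds each summand by $C(1+|w_{kj}|+|b_{kj}|)^{q+1}$.

Stop the martingale $\Psi_k-\mathrm{id}$ when its norm first exceeds $\delta$. Its final second moment is at most $CL/D$, and the claim follows. From now on the initialization is $\delta$-good.

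*Step 2: the map $I$.* Take polar decompositions $T=(TT^*)^{1/2}U$ and $T_k=(T_kT_k^*)^{1/2}U_k$, and set $\iota_k=U^*U_k$. Then $\|\iota_k\|\le1$, and

$$T\iota_k=(TT^*)^{1/2}U_k,\qquad T_k\iota_k^*=(T_kT_k^*)^{1/2}U.$$

Positive operators satisfy $\|P^{1/2}-Q^{1/2}\|\le\|P-Q\|^{1/2}$. Hence

$$\|T\iota_k-T_k\|\le\delta,\qquad\|T_k\iota_k^*-T\|\le\delta,\qquad\|T\iota_k\iota_k^*-T\|\le2\delta.\tag{8}$$

Split the parameters of block $k$ as $\theta_k=(\theta_k^M,\theta_k^W,\theta_k^b)$. With $\iota_k$ acting on each row, define

$$(I\theta)(s)=\sqrt L\,\iota_k\theta_k^M\qquad\text{for }k/L\le s<(k+1)/L.$$

Then $\|I\|\le1$.

*Step 3: one block.* Put $u=\theta_k/\sqrt L$, so that the weights are displaced by $u/\sqrt D$. Let

$$\varphi_k(x,u)=D^{-1/2}\sigma\big(W_kx+b_k+D^{-1/2}(u^Wx+u^b)\big).$$

The block differs from its initial version by

$$E_k(x,u)=u^M\varphi_k(x)+(\sqrt DM_k+u^M)\big(\varphi_k(x,u)-\varphi_k(x)\big).$$

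Goodness gives $\|\sqrt DM_k\|\le C$. Let $x\in\Omega$ and $\|u\|\le1$, and take any derivative of $\varphi_k(x,u)-\varphi_k(x)$ of order at most five, in unit directions. Its $j$-th coordinate is at most $CD^{-1}(1+|w_{kj}|)^5$ times the sum of the norms of the $j$-th rows of $u$ and of those directions. Goodness also gives $\max_j(1+|w_{kj}|)^5\le C\sqrt D$. So the second term of $E_k$ is $O(D^{-1/2})$ in $C^5$.

*Step 4: removing the initial network.* For small $\delta$, each $\Psi_k$ is a diffeomorphism of $\Omega$ onto its image. In the coordinates $y_k=\Psi_k^{-1}(x^{(k)})$, the network reads $y_{k+1}=y_k+H_k(y_k,u_k)$, with $u_k=\theta_k/\sqrt L$ and

$$H_k(y,u)=\Psi_{k+1}^{-1}\big(\Psi_{k+1}(y)+E_k(\Psi_k(y),u)\big)-y.$$

The flow with control $I\theta$, sampled at times $k/L$, reads $\bar y_{k+1}=\bar y_k+\bar H_k(\bar y_k,u_k)$. Here $y+\bar H_k(y,u)$ is the time-one map of the field $(\iota_ku^M)\varphi$.

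For $|y|\le a'+1$ and $\|u\|$ below a small constant, both $H_k$ and $\bar H_k$ are bounded in $C^5$ and vanish at $u=0$. Their parts linear in $u$ are

$$\nabla\Psi_{k+1}(y)^{-1}\big[(T_ku^M)(\Psi_k(y))+O(D^{-1/2})u\big]\qquad\text{and}\qquad(T\iota_ku^M)(y).$$

By (8), these differ by at most $C\delta'\|u\|$ in $C^3$, where $\delta'=\delta+D^{-1/2}$.

*Step 5: summing over depth.* Fix unit directions $\theta',\theta'',\theta'''$ in parameter space, with scalar coordinates $\alpha\in\mathbb R^3$ along them. Set

$$\rho_k=L^{-1/2}\big(\|\theta_k\|+\|\theta_k'\|+\|\theta_k''\|+\|\theta_k'''\|\big).$$

Then $\sum_k\rho_k\le R+3$ and $\sum_k\rho_k^2\le(R+3)^2/L$.

Regard $H_k$ and $\bar H_k$ as functions of $(y,\alpha)$, and evaluate at $\alpha=0$. By Step 4 and Taylor's formula in $u$:

- their derivatives of order at most four are bounded by $C\rho_k$;
- the derivatives of $H_k-\bar H_k$ of order at most three are bounded by $C(\delta'\rho_k+\rho_k^2)$.

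Let $\partial$ be a derivative in $(x,\alpha)$ of order at most three. The chain rule and induction on the order give

$$|\partial y_{k+1}|\le(1+C\rho_k)|\partial y_k|+C\rho_k,$$

and the same for $\bar y_k$. All these derivatives are therefore bounded. The largest difference $e_k=\max_\partial|\partial y_k-\partial\bar y_k|$, including order zero, then satisfies

$$e_0=0,\qquad e_{k+1}\le(1+C\rho_k)e_k+C(\delta'\rho_k+\rho_k^2).$$

So $e_k\le C(\delta'+1/L)$. For small $\delta$ and large $L$, this also shows inductively that $y_k$ stays in the region where the estimates hold.

Finally, $x^{(k)}=\Psi_k(y_k)$ and $D\ge L$. Every error in the proposition is thus at most

$$C(\delta+L^{-1/2}),\tag{9}$$

with $C$ independent of $\delta,L,D$. Take $\delta$ small and $L$ large. ∎

### Proof of Theorem 4.2

Let $B=3+\sup_{\|A\|\le1}\mathcal L_\infty(A)$. Choose $\lambda\le1$ so that Theorem 3.3 gives $\mathrm{err}\le\varepsilon/2$ at this $B$. Put $R_0=\sqrt{2B/\lambda}$. We use the preceding proof with $R=2R_0+4$ and $a=1+\max_i|x_i|$.

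*Step 1: two compactness facts.* Let $\mathcal G\subset\mathcal A$ consist of the functions $\sum_i\pi_i\otimes\varphi(x_i)$, where $\|A\|\le R$ and the terminal values $\pi_i(1)$ range over a bounded set. The paths $x_i,\pi_i$ are uniformly bounded and uniformly $\frac12$-Hölder. By Arzelà–Ascoli, $\mathcal G$ is relatively compact.

Let $\mathcal H_\Omega=(\ker T)^\perp$ be the closed span of $\varphi(\Omega)$, and let $\Pi$ project $\mathcal A$ onto $L^2([0,1];\mathcal H_\Omega^d)$. Then $\Pi$ fixes $\mathcal G$, and $\mathcal L_\infty=\mathcal L_\infty\circ\Pi$ on the ball of radius $R$.

The operator $II^*$ averages over each interval $[k/L,(k+1)/L)$ and then applies $\iota_k\iota_k^*$. By (8), $\|\iota_k\iota_k^*T^*-T^*\|\le2\delta$. Also, $\iota_k^*$ vanishes on $\ker T$. Hence, along any sequence of $\delta$-good networks with $\delta\to0$ and $L\to\infty$,

$$II^*\to\Pi\quad\text{strongly, and so uniformly on }\mathcal G.\tag{10}$$

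*Step 2: transferring Theorem 3.3.* We claim that the following holds for all small $\delta$. If the initialization is $\delta$-good, $D\ge L\ge1/\delta$, and

$$F(\theta)\le B,\qquad\|\nabla F(\theta)\|\le\delta,\qquad\nabla^2F(\theta)\succeq-\delta\,\mathrm{Id},\tag{11}$$

then $\mathrm{err}(\theta)\le\varepsilon$.

Suppose not, and take counterexamples indexed by $j$, with $\delta_j\to0$ and parameters $\theta^{(j)}$. Put $A_j=I_j\theta^{(j)}$ and $g_j=\nabla\mathcal L_\infty(A_j)$. Then $\|A_j\|\le R_0$. By Step 1 we may assume $g_j\to g=\Pi g$.

By (9), $I_j^*g_j+\lambda\theta^{(j)}\to0$. Applying $I_j$ and using (10) gives $A_j\to A=-g/\lambda$. By continuity, $\nabla F_\infty(A)=0$, $F_\infty(A)\le B$ and $\mathrm{err}(A)\ge\varepsilon$.

For $V\in\mathcal A$, test the Hessian condition in (11) on $I_j^*V$. By (9) and (10), the limit is

$$\nabla^2\mathcal L_\infty(A)[\Pi V,\Pi V]+\lambda\|\Pi V\|^2\ge0.$$

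The first term equals $\nabla^2\mathcal L_\infty(A)[V,V]$, and $\|\Pi V\|\le\|V\|$. So $\nabla^2F_\infty(A)\succeq0$. This contradicts Theorem 3.3 and the choice of $\lambda$.

*Step 3: uniform smoothness.* Fix such a $\delta$, small enough that (9) makes $|\mathcal L(\theta)-\mathcal L_\infty(I\theta)|\le1$ on $\|\theta\|\le R$. Then $F\le B-1$ on the unit ball. Also by (9), the derivatives of $\mathcal L$ up to order three are bounded on $\|\theta\|\le R$, independently of $L$ and $D$.

Let $\omega\ge0$ be a smooth cutoff equal to one on $[0,R_0+1]$ and to zero beyond $R_0+2$. Set

$$\tilde F(\theta)=\omega(\|\theta\|)\,\mathcal L(\theta)+\tfrac\lambda2\|\theta\|^2 .$$

Its gradient and Hessian are globally Lipschitz, with constants $\kappa_1,\kappa_2$ independent of $L$ and $D$. The set $\{\tilde F\le B\}$ lies in the ball of radius $R_0$, and $\tilde F=F$ near that ball.

*Step 4: proof of (a).* We use Theorem 3 of Jin et al. (2017). Let $f\ge0$ be a function on $\mathbb R^P$ with $\kappa_1$-Lipschitz gradient, $\kappa_2$-Lipschitz Hessian and initial value at most $B$. Let $\nu\le\kappa_1^2/\kappa_2$. With probability at least $1-p$, their algorithm returns a point with $\|\nabla f\|\le\nu$ and $\nabla^2f\succeq-\sqrt{\kappa_2\nu}\,\mathrm{Id}$, within

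$$O\Big(\frac{\kappa_1B}{\nu^2}\log^4\frac{P\kappa_1B}{\nu^2p}\Big)$$

steps.

Its gradient steps have size at most $1/\kappa_1$, so they never increase $f$. It perturbs only where $\|\nabla f\|\le\nu$, by a vector of norm at most $\nu/\kappa_1$. It perturbs again only after $f$ has dropped below its value before the previous perturbation. So $f$ never exceeds its initial value by more than $3\nu^2/(2\kappa_1)$.

Apply this to $\tilde F$. Take $\nu$ so small that this excess is at most one and $\max(\nu,\sqrt{\kappa_2\nu})\le\delta$. The iterates stay in $\{\tilde F\le B\}$, so they coincide with the iterates for $F$. The output satisfies (11). Since $P=LD(2d+1)$ and $L\le D$, part (a) follows.

*Step 5: proof of (b).* Take $\eta<1/\kappa_1$. The iterates stay in the compact set $\{\tilde F\le B\}$, where $F$ is analytic. Bounded gradient descent iterates with such a step on an analytic function converge to a critical point (Absil et al., 2005).

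For a $C^2$ function with $\kappa_1$-Lipschitz gradient, the starting points that lead to a critical point with a negative Hessian eigenvalue form a null set (Lee et al., 2019). For all other starting points, the limit satisfies (11).

*Step 6: proof of (c).* For $\|A\|\le R$, the singular values of $\partial x(s)/\partial x(0)$ lie in $[e^{-CR},e^{CR}]$. Take $\delta$ small enough that (9) is at most $e^{-CR}/2$. Then $\partial x_i^{(k)}/\partial x_i^{(0)}$ and its inverse are bounded uniformly in $k$, on the whole ball $\|\theta\|\le R$. The chain rule gives (c). ∎

### Proof of Corollary 4.3

Let $\mu'>0$ be the least eigenvalue of the Gram matrix of the targets. If $\|A\|\le R$ with $R\ge1$, and $0<c<1$, then Cauchy–Schwarz gives $\int\|A(s)\|\,ds\le c$ over the window $[1-c^2/R^2,1]$.

Choose $c$, depending only on $\sigma$ and the targets, so that two things hold on this window whenever $|x_i(1)-y_i|\le2c$ for all $i$:

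- the Gram matrix of the $x_i(s)$ has least eigenvalue at least $\mu'/2$;
- every backward signal keeps at least half its terminal length.

For any terminal values $r=(r_1,\dots,r_n)$, we then have

$$\Big\|\sum_i\pi_i\otimes\varphi(x_i)\Big\|_{\mathcal A}^2\ge\frac{\mu'c^2}{8R^2}\,|r|^2.\tag{12}$$

Put $c_0=c\sqrt{\mu'}/4$, and note that $c$ and $c_0$ do not depend on $R$. Choose $\varepsilon$ with

$$n\varepsilon^2/2\le\min(c^2/2,\ c_0^2/256).$$

Take $\lambda$, $R_0$ and $R$ from the proof of Theorem 4.2.

Apply (12) with $r$ equal to the normalized residual of the network. By (9) and (10), for small enough $\delta$,

$$\|\nabla\mathcal L(\theta)\|\ge\frac{c_0}R\sqrt{2\mathcal L(\theta)}\qquad\text{whenever }\|\theta\|\le R\text{ and }\mathcal L(\theta)\le c^2/2.$$

Choose $\eta$ so small that, on this ball, the descent lemma applies and every step has length at most $R/4$. Write $\mathcal L_t=\mathcal L(\theta_t)$. While $\|\theta_t\|\le3R/4$,

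$$\mathcal L_t-\mathcal L_{t+1}\ge\frac\eta2\|\nabla\mathcal L(\theta_t)\|^2\ge\frac{\eta c_0^2}{R^2}\mathcal L_t,\qquad\|\theta_{t+1}-\theta_t\|\le\frac{4R}{c_0}\big(\sqrt{\mathcal L_t}-\sqrt{\mathcal L_{t+1}}\big).$$

The output of Theorem 4.2(a) has $\|\theta_0\|\le R/2$ and $\sqrt{\mathcal L_0}\le c_0/16$. The second inequality therefore bounds the total path length by $R/4$, and the iterates never leave the ball of radius $3R/4$. The first inequality gives linear convergence. Step 6 above applies on this ball, so (c) persists. ∎
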